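# Dictatorship in the Aggregation of Bipolar Opinions: A Proof with Four Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lauren, Belardinelli and Toni showed that, among quota and oligarchic rules for Bipolar Assumption-based Argumentation (ABA) with at least four assumptions, only dictatorships preserve the acceptability of an assumption. We give a direct proof from one acyclic pattern of four attacks. It treats their five semantics together, and covers every aggregation rule given by a single family of winning coalitions. For the same rules, we also give short proofs of their dictatorship theorems on extensions and coherence, the former with four assumptions in place of five.

## 1 Introduction

Agents who disagree about the attacks and supports in a debate may still agree that a certain claim is acceptable, and one would like this agreement to survive when their opinions are merged. Chen and Endriss [4, 5] studied this requirement for Abstract Argumentation (AA) [7]. Lauren, Belardinelli and Toni [10] carried the study to Bipolar ABA [6], working with quota and oligarchic rules. Their central impossibility result [10, Theorem 4.6] is that, with at least four assumptions, only dictatorships preserve acceptability under the preferred, complete, set-stable, well-founded or ideal semantics.

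The proofs in [4] and [10] follow a method of Endriss and Grandi [8]. One construction shows that acceptability is an *implicative* property, and a second shows that it is *disjunctive*. In [10] this means evaluating twelve rule sets, some of them cyclic, under the five semantics. A general theorem then turns the two properties into dictatorship; in [8] it is proved by showing that the winning coalitions form an ultrafilter. Chen [3] takes a similar route for the aggregation of supports.

This paper replaces both constructions and the general theorem by one step. We choose an agent whose departure makes a winning coalition lose. For any coalition containing this agent, a single profile then shows both that the coalition wins and that its complement loses, which is exactly dictatorship. The profile is acyclic, so the five semantics need no separate treatment. We also reprove the companion dictatorship results on extensions and coherence [10, Theorems 4.9 and 4.13].

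Smallest decisive coalitions go back to Arrow [1], and pivotal agents to Barberà [2]; see also Geanakoplos [9]. Giving an assumption two alternative defenders is the idea of the disjunctive construction in [10]. The contribution here is a profile that leads directly from a pivotal agent to a dictator.

**Structure of the Paper.** Section 2 recalls Bipolar ABA, and Section 3 the aggregation model. Section 4 contains the proofs, beginning with the main theorem. Section 5 concludes. The Appendix, on which nothing else depends, considers winning coalitions that vary from one ABA rule to another.

## 2 Bipolar ABA

**Definition 1** ([6, 10]). A *Bipolar ABA framework* $\langle\mathcal L,\mathcal R,\mathcal A,\overline{\phantom{a}}\rangle$ consists of a language $\mathcal L$, a non-empty set $\mathcal A\subseteq\mathcal L$ of *assumptions*, a *contrary* $\bar\alpha\in\mathcal L$ for each $\alpha\in\mathcal A$, and a set $\mathcal R$ of rules of two kinds, where $\alpha,\beta\in\mathcal A$:

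- *attack rules* $\bar\beta\leftarrow\alpha$, which we write $\alpha\rightharpoonup\beta$;
- *support rules* $\beta\leftarrow\alpha$.

As in the examples and proofs of [10], the contraries are distinct sentences outside $\mathcal A$.

The *closure* $Cl(\Delta)$ of $\Delta\subseteq\mathcal A$ consists of the assumptions derivable from $\Delta$ by zero or more support rules, and $\Delta$ is *closed* if $Cl(\Delta)=\Delta$. The set $\Delta$ *attacks* $\beta$ if $\mathcal R$ contains $\alpha\rightharpoonup\beta$ for some $\alpha\in Cl(\Delta)$, and it attacks a set if it attacks a member of that set. It is *conflict-free* if it does not attack itself. It *defends* $\alpha$ if it attacks every closed set that attacks $\alpha$. It is *admissible* if it is closed, conflict-free and defends its members.

**Table 1: The five semantics.**

| Semantics | $\Delta$ is an extension when it is |
|---|---|
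| Preferred | a maximal admissible set |
| Complete | admissible and contains every assumption it defends |
| Set-stable | closed, conflict-free, and attacks $Cl(\{\beta\})$ for all $\beta\in\mathcal A\setminus\Delta$ |
| Well-founded | the intersection of the complete extensions |
| Ideal | maximal among the admissible sets contained in all preferred extensions |

The profiles in Section 4 contain only attack rules. In that case every set is closed, and $\Delta$ defends $\alpha$ iff it attacks each attacker of $\alpha$. A set-stable $\Delta$ is then complete: it attacks exactly the assumptions outside it, so it defends exactly those with no attacker in $\Delta$, and these are its members.

We need one standard fact, essentially due to Dung [7], whose proof we include.

**Lemma 1.** *Let $\mathcal R$ be a finite acyclic set of attack rules. Under each of the five semantics, the only extension is the set $G$ defined by*

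$$\alpha\in G\iff\text{no attacker of }\alpha\text{ is in }G.\tag{1}$$

*Proof.* We use induction on the length of a longest attack path ending at $\alpha$. First, (1) defines a unique set. As (1) restates set-stability, $G$ is the only set-stable extension, and it is complete.

If $\Delta$ is admissible and $\alpha\in\Delta$, each attacker of $\alpha$ is attacked by a member of $\Delta$, which is in $G$ by induction. Hence $\alpha\in G$. If $\Delta$ is complete and $\alpha\in G$, each attacker of $\alpha$ is attacked by a member of $G$, which is in $\Delta$ by induction. Hence $\alpha\in\Delta$. So $G$ is the largest admissible set and the only complete one, and the claim follows. ∎

## 3 Social Choice for Bipolar ABA

The agents $N=\{1,\dots,n\}$, with $n>1$, share $\mathcal L$, $\mathcal A$ and the contraries, so we identify a framework with its rule set. Following [10], no agent holds a rule $\alpha\rightharpoonup\alpha$. An *aggregation rule* maps each *profile* $(\mathcal R_1,\dots,\mathcal R_n)$ to a rule set $\mathcal R_{agg}$.

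**Definition 2.** An aggregation rule is *coalitional* if there is a family $\mathcal W$ of subsets of $N$, with $N\in\mathcal W$ and $\emptyset\notin\mathcal W$, such that for every profile and every attack or support rule $r$,

$$r\in\mathcal R_{agg}\iff\{j\in N:r\in\mathcal R_j\}\in\mathcal W.$$

Coalitions in $\mathcal W$ *win*, and the others *lose*.

*Quota Rules.* Here $X$ wins iff $|X|\ge q$, for a fixed $q\in\{1,\dots,n\}$.

*Oligarchic Rules.* Here $X$ wins iff $X\supseteq N_v$, for a fixed non-empty $N_v\subseteq N$. The case $N_v=\{i\}$ is the *dictatorship* of agent $i$, which always returns $\mathcal R_i$.

These two kinds are the aggregation rules to which [10, Section 3] confines itself. Some restriction is necessary, since the map that always returns $\emptyset$ makes every assumption acceptable. Definition 2 is wider than the class in [10], and does not require supersets of winning coalitions to win. It corresponds to the unanimous, grounded, neutral and independent rules of [4].

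**Definition 3.** An aggregation rule *preserves* a property if $\mathcal R_{agg}$ has the property whenever all of $\mathcal R_1,\dots,\mathcal R_n$ have it.

A dictatorship preserves every property, so only one direction of each theorem below needs proof.

## 4 Preservation Results

Throughout this section, $A,B,C,D$ are distinct assumptions. Given a coalitional rule, let $M$ be a smallest winning coalition. It is non-empty, so we can fix $i\in M$. Then

$$M\text{ wins and }M\setminus\{i\}\text{ loses.}\tag{2}$$

We describe a profile by saying who holds each rule. Rules not mentioned are held by nobody, and so are absent from $\mathcal R_{agg}$.

### 4.1 Assumption Acceptability

An assumption is *acceptable* under a semantics if it belongs to some extension under that semantics. An aggregation rule preserves acceptability if it does so for each assumption. The following theorem contains [10, Theorem 4.6].

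**Theorem 1.** *Let $|\mathcal A|\ge4$, and fix any of the five semantics. A coalitional rule, in particular a quota or oligarchic rule, preserves acceptability iff it is a dictatorship.*

*Proof.* Suppose that acceptability is preserved. Let $Y$ be any coalition containing $i$, and consider this profile:

| Attack rule | $B\rightharpoonup A$ | $D\rightharpoonup B$ | $C\rightharpoonup B$ | $D\rightharpoonup C$ |
|---|---|---|---|---|
| Held by | $M$ | $M\setminus\{i\}$ | $Y$ | $N\setminus Y$ |

All four attacks point forward in the order $D,C,B,A$. Thus (1) decides acceptability for each agent and for the aggregate, and the unattacked $D$ is always accepted.

Every agent accepts $A$:

- for agents outside $M$, it is unattacked;
- for agents in $M\setminus\{i\}$, its only attacker $B$ is attacked by $D$;
- agent $i$ holds exactly $C\rightharpoonup B\rightharpoonup A$.

So the aggregate accepts $A$. By (2), it contains $B\rightharpoonup A$ but not $D\rightharpoonup B$. Hence $B$ must have an accepted attacker, and this can only be $C$. Therefore $C\rightharpoonup B$ is present and $D\rightharpoonup C$ is absent. That is, $Y$ wins and $N\setminus Y$ loses.

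As $Y\ni i$ was arbitrary, a coalition wins iff it contains $i$. ∎

The same family $\mathcal W$ governs attacks and supports, so $\mathcal R_{agg}=\mathcal R_i$ holds for all profiles, including those with supports. Note also that the proof uses preservation only for the one assumption $A$, and only on acyclic profiles.

### 4.2 Preferred, Complete, Well-founded, and Ideal Extensions

An aggregation rule preserves extensions under a semantics if, for each $\Delta\subseteq\mathcal A$, it preserves the property that $\Delta$ is an extension. The next theorem contains [10, Theorem 4.9], which assumes $|\mathcal A|\ge5$.

Here and in Section 4.3, let $\Delta_0=\mathcal A\setminus\{A,B,C\}$, and let $T$ be the triangle $A\rightharpoonup B\rightharpoonup C\rightharpoonup A$. In $T$, the only possible defender of a vertex is the vertex it attacks, so no admissible set meets $\{A,B,C\}$. Consequently $T$ has no set-stable extension, and $\Delta_0$ is its only extension under the other four semantics.

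**Theorem 2.** *Let $|\mathcal A|\ge4$, and fix the preferred, complete, well-founded or ideal semantics. A coalitional rule preserves extensions iff it is a dictatorship.*

*Proof.* Suppose that extensions are preserved.

(a) *If $X\cup Y\cup Z=N$, then one of $X,Y,Z$ wins.* Let these coalitions hold $B\rightharpoonup A$, $C\rightharpoonup A$ and $D\rightharpoonup A$, respectively. By Lemma 1, each agent has the extension $\mathcal A\setminus\{A\}$. If all three coalitions lost, the aggregate would be empty, with $\mathcal A$ as its only extension.

(b) *A coalition $X$ and its complement cannot both win.* Suppose they do.

For the preferred semantics, let $X$ hold $T$ and let $N\setminus X$ hold the reversed triangle. Then $\Delta_0$ is preferred for each agent. It is not preferred in the aggregate, where $\Delta_0\cup\{A\}$ is admissible.

For the other three semantics, let everyone hold $A\rightharpoonup B\rightharpoonup A$ and $A\rightharpoonup C\rightharpoonup A$. In addition, let $X$ hold $D\rightharpoonup B$ and let $N\setminus X$ hold $D\rightharpoonup C$. For an agent in $X$, the complete extensions are $\Delta_0$, $\Delta_0\cup\{A\}$ and $\Delta_0\cup\{C\}$, and the last two are the preferred ones. So $\Delta_0$ is complete, well-founded and ideal, and by symmetry the same holds for agents outside $X$. In the aggregate, the unattacked $D$ attacks both $B$ and $C$. There $\Delta_0\cup\{A\}$ is the largest admissible set and the only complete one, so $\Delta_0$ is not an extension. This proves (b).

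Now let $Y\ni i$. The coalitions $Y$, $M\setminus\{i\}$ and $N\setminus M$ cover $N$, and the last two lose by (2) and (b). So $Y$ wins by (a), and $N\setminus Y$ loses by (b). ∎

### 4.3 Coherence

Fix the preferred, complete, well-founded or ideal semantics. Call a framework *coherent* if its extensions under that semantics are exactly its set-stable extensions. The preferred case is the notion used in [4] and in the proof of [10, Theorem 4.13]. The two steps below are dual to those of Theorem 2, and correspond to the two conditions in [3, Lemma 7].

**Theorem 3.** *Let $|\mathcal A|\ge4$. A coalitional rule preserves coherence, in any one of these four senses, iff it is a dictatorship.*

*Proof.* Suppose that coherence is preserved, and recall that $T$ is not coherent.

(a) *Any three winning coalitions have a common member.* Otherwise, give one attack of $T$ to each of them. Every agent's framework is acyclic, hence coherent by Lemma 1, but the aggregate is $T$.

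(b) *A coalition $X$ and its complement cannot both lose.* Let everyone hold $T$, let $X$ hold $D\rightharpoonup A$, and let $N\setminus X$ hold $D\rightharpoonup B$. For an agent in $X$, no admissible set contains $A$, and hence none contains $C$, whose only defender is $A$. The set $\Delta_0\cup\{B\}$ is set-stable and lies in every complete extension. It is therefore the only extension under all five semantics. So this agent's framework is coherent, and by rotating the triangle so are those of the agents outside $X$. If both coalitions lost, the aggregate would be $T$.

By (2) and (b), both $M$ and $(N\setminus M)\cup\{i\}$ win. Their intersection is $\{i\}$, so by (a) every coalition without $i$ loses. By (b), every coalition with $i$ wins. ∎

## 5 Conclusion

The dictatorship theorem of [10] for acceptability follows from one pivotal agent and four attacks. Its proof needs no cycles, no implicative or disjunctive properties, and no ultrafilters. The same agent yields the theorems on extensions and coherence. All three results hold for every coalitional rule once there are four assumptions.

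Beyond coalitional rules, the Appendix shows that attacks and supports can behave differently. A natural next step is to classify the aggregation rules that preserve acceptability while treating supports by a separate procedure.

## References

[1] K. J. Arrow. 1963. *Social Choice and Individual Values*, 2nd ed. Wiley.

[2] S. Barberà. 1980. Pivotal voters: A new proof of Arrow's theorem. *Economics Letters* 6, 13–16.

[3] W. Chen. 2021. Collective argumentation: The case of aggregating support-relations of bipolar argumentation frameworks. arXiv:2106.11496.

[4] W. Chen and U. Endriss. 2017. Preservation of semantic properties during the aggregation of abstract argumentation frameworks. In *TARK 2017*, EPTCS 251, 118–133.

[5] W. Chen and U. Endriss. 2019. Preservation of semantic properties in collective argumentation: The case of aggregating abstract argumentation frameworks. *Artificial Intelligence* 269, 27–48.

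[6] K. Čyras, C. Schulz and F. Toni. 2017. Capturing bipolar argumentation in non-flat assumption-based argumentation. In *PRIMA 2017*, 386–402.

[7] P. M. Dung. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 321–358.

[8] U. Endriss and U. Grandi. 2017. Graph aggregation. *Artificial Intelligence* 245, 86–114.

[9] J. Geanakoplos. 2005. Three brief proofs of Arrow's Impossibility Theorem. *Economic Theory* 26, 211–215.

[10] S. Lauren, F. Belardinelli and F. Toni. 2021. Aggregating bipolar opinions. In *AAMAS 2021*. Version with appendix: arXiv:2102.02881.

## Appendix

Call an aggregation rule *locally coalitional* if it satisfies Definition 2 with a separate family $\mathcal W_r$ for each attack or support rule $r$. In the terminology of [4], this drops neutrality. The profile of Theorem 1 still produces a dictator over attacks. For AA frameworks, statements of this kind belong to the line of work in [5, 8], and only the short derivation is offered as new.

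**Proposition 1.** *Let $|\mathcal A|\ge4$. If a locally coalitional rule preserves the acceptability of every assumption under one of the five semantics, then there is an agent $i$ such that $\mathcal R_{agg}$ and $\mathcal R_i$ always have the same attack rules.*

*Proof.* Let $M$ be a smallest coalition that wins for some attack rule, and fix $i\in M$. Then $M\setminus\{i\}$ loses for every attack rule. Call an attack rule *good* if $M$ wins for it. If $A,B,C,D$ are distinct and $B\rightharpoonup A$ is good, the proof of Theorem 1 shows that, for all $Y\ni i$,

$$Y\text{ wins for }C\rightharpoonup B,\qquad N\setminus Y\text{ loses for }D\rightharpoonup C.\tag{3}$$

Taking $Y=M$, goodness passes from $B\rightharpoonup A$ to $C\rightharpoonup B$, for any third assumption $C$. Repeating this step, it passes on to $D\rightharpoonup C$, then $A\rightharpoonup D$, then $C\rightharpoonup A$, then $B\rightharpoonup C$, and finally $A\rightharpoonup B$. So goodness depends only on the unordered pair of assumptions, and it passes between overlapping pairs. Hence all attack rules are good. Every attack rule can therefore take either role in (3), so its winning coalitions are those containing $i$. ∎

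For locally coalitional rules the conclusion cannot in general be extended to supports. Thus Theorem 1 becomes false if neutrality is simply omitted.

**Proposition 2.** *Let $|\mathcal A|=4$. Let $\mathcal R_{agg}$ consist of the attack rules of agent 1 and the support rules held by all agents. This locally coalitional rule is not a dictatorship, but it preserves acceptability under the complete semantics.*

*Proof.* A support held by just one agent is rejected, so there is no dictator. The aggregate arises from $\mathcal R_1$ by deleting supports. We show that any non-empty complete extension $\Delta$ of $\mathcal R_1$ remains complete. It clearly remains closed and conflict-free.

Call $\beta$ a *direct attacker* of $\alpha$ if $\mathcal R_1$ contains $\beta\rightharpoonup\alpha$. Since $\Delta$ is closed, it attacks the same set $O$ in both frameworks, namely the assumptions with a direct attacker in $\Delta$. In either framework, $\Delta$ defends $\alpha$ iff all direct attackers of $\alpha$ lie in

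$$O^*=\{\beta\in\mathcal A:Cl(\{\beta\})\cap O\ne\emptyset\}.$$

This set contains $O$ and can only shrink when supports are deleted. So it suffices to show that $O^*=O$ in $\mathcal R_1$.

Suppose that $\beta\in O^*\setminus O$. Then $O\neq\emptyset$, so $|O^*|\ge2$. Since $\Delta$ is closed and conflict-free, it is disjoint from $O^*$. Hence $U=\mathcal A\setminus(\Delta\cup O^*)$ has at most one element.

By completeness, $\Delta$ defends no assumption outside $\Delta\cup O$, so each such assumption has a direct attacker in $U$. Applied to $\beta$, this gives some $u\in U$. Applied to $u$, it gives the rule $u\rightharpoonup u$, which no agent holds. This is a contradiction. ∎
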